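# The Price of Private Randomness in Federated Mask Training with Bi-Directional Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits are needed to train a probabilistic mask with $d$ parameters across $n\ge2$ clients. The losses are arbitrary bounded functions, and local computation is unrestricted. The clients must agree on a model that keeps three quarters of its initial variance and has natural gradient norm at most $\varepsilon$. For small $\varepsilon$ and $d\gtrsim\varepsilon^{-2}$, we determine the worst-case uplink–downlink trade-off over all interactive protocols, up to logarithmic factors. With global shared randomness, the cost is $\varepsilon^{-2}$ downlink bits per client and $\min\{n,\varepsilon^{-2}\}\,\varepsilon^{-2}$ uplink bits in total, regardless of $d$. If each client shares randomness only with the federator, the downlink $D$ must be at least of order $\sqrt d/\varepsilon$, and the optimal uplink grows by the factor $\max\{1,d/D\}$. A single algorithm attains all these rates. A polynomial dependence on $d$ remains necessary under private randomness even if the clients may end with different models.

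## 1 Introduction

In federated learning (FL), a federator coordinates clients that train a model on their local data (McMahan et al., 2017). In *stochastic* FL, the model is a probability distribution. A prominent example is probabilistic mask training, which learns the probability of keeping each weight of a fixed network (Isik et al., 2023). Shared randomness allows samples from such a model to be conveyed with very few bits (Isik et al., 2024).

Egger et al. (2025) applied this idea to both the uplink and the downlink. Their scheme, BiCompFL, has one variant for *global* randomness, known to all parties, and one for *private* randomness, shared between the federator and each client separately. They report large empirical savings. For mask training, however, their analysis covers a single round and gives no convergence guarantee. They also ask how much is lost when global randomness is unavailable. Answering this requires an end-to-end algorithm and lower bounds that hold for every protocol.

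We therefore ask: *What uplink and downlink budgets does federated mask training require, and how do they depend on who shares randomness with whom?* We answer this question for arbitrary bounded losses and the task of agreeing on a non-degenerate $\varepsilon$-stationary model (Definition 1). Let $n_\varepsilon:=\min\{n,\varepsilon^{-2}\}$. For $n\ge2$, small $\varepsilon$ and $d\gtrsim\varepsilon^{-2}$, the following budgets are necessary and sufficient, up to logarithmic factors.

| Randomness | Downlink per client, $D$ | Total uplink, $U$ |
|---|---|---|
| Global | $D\gtrsim\varepsilon^{-2}$ | $U\gtrsim n_\varepsilon\,\varepsilon^{-2}$ |
| Private | $D\gtrsim\sqrt d/\varepsilon$ | $U\gtrsim n_\varepsilon\,\varepsilon^{-2}\max\{1,d/D\}$ |

### 1.1 Contributions

- We prove an unbounded separation between private and global randomness, and find the whole private trade-off up to logarithmic factors (Theorem 3). The lower bounds allow any number of rounds, any compressor and unlimited local computation.
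- We show that a separation of order $\sqrt d$ in total communication remains, for fixed $n$ and $\varepsilon$, when clients may output different models (Theorem 4).
- We determine both costs under global randomness (Theorem 2). It follows that relaying all uplink messages to the clients wastes a factor of about $n_\varepsilon$ on the downlink.
- We give one algorithm for both settings, in which the step size selects the point on the trade-off (Theorem 1). It needs no convexity or effective-rank assumption.

## 2 Preliminaries: Mask Training with Bi-Directional Compression

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\odot$ for the entrywise product. The symbol $\log$ has base 2, and divergences are in nats. The letters $c,C$ denote positive absolute constants whose values may change.

**Stochastic FL.** A mask is a vector $x\in\{-1,1\}^d$. A model $m\in[-1,1]^d$ describes the product distribution $Q_m$ on masks with mean $m$. Its Bernoulli parameters are $(1+m_j)/2$. Client $i$ holds an arbitrary loss $f_i:\{-1,1\}^d\to[-1,1]$. Put
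$$f=\frac1n\sum_{i=1}^n f_i,\qquad F_i(m)=\mathbb E_{x\sim Q_m}f_i(x),\qquad F=\frac1n\sum_{i=1}^nF_i .$$

Let $\sigma_j=(1-m_j^2)^{1/2}$ and $\chi_j(x)=(x_j-m_j)/\sigma_j$, with $\chi_j=0$ if $\sigma_j=0$. For a function $h$ on masks, define
$$G_mh:=\mathbb E_{x\sim Q_m}[h(x)\chi(x)]\in\mathbb R^d .$$
The nonzero $\chi_j$ are orthonormal under $Q_m$, so
$$\|G_mh\|^2\le \mathbb E_{x\sim Q_m}h(x)^2. \tag{1}$$
Moreover, $(G_mf)_j=\sigma_j\,\partial_jF(m)$. Thus $\|G_mf\|$ is the Fisher norm of the natural gradient. This is the stationarity measure that corresponds to the mirror descent used in BiCompFL: a step with learning rate $\eta$ changes the model by $\frac12\eta^2\|G_mf\|^2+O(\eta^3)$ in KL-divergence.

**Definition 1.** A model is *admissible* if $\|m\|^2\le d/4$, that is, if $\sum_j\sigma_j^2\ge3d/4$. It is an *$\varepsilon$-solution* if it is admissible and $\|G_mf\|\le\varepsilon$.

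Some admissibility condition is needed, because $G_mf=0$ at every deterministic mask. Throughout, we assume
$$n\ge2,\qquad 0<\varepsilon\le c,\qquad d\ge C\varepsilon^{-2}, \tag{2}$$
for a sufficiently small $c$ and a sufficiently large $C$. Up to its constant, the last condition is necessary for solutions to exist. Indeed, for $f(x)=\frac1d\sum_jx_j$, every admissible model has $\|G_mf\|^2\ge3/(4d)$.

**Protocols.** The federator has no data and exchanges bits with each client over a separate link. It decides which link to serve next. A client sees only its own link. The history of a link and the randomness shared on it determine who speaks next and when the link closes, so silence carries no information. All maps are measurable, and computation is unrestricted.

There are independent random variables $R_0,R_1,\dots,R_n$, all known to the federator. Under *private randomness*, client $i$ knows only $R_i$. Under *global randomness*, every client knows all of them.

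In a *$(U,D)$-protocol*, the clients together always send at most $U$ bits, and each client always receives at most $D$ bits. The protocol *succeeds* if, for every choice of losses, all clients output the same $\varepsilon$-solution with probability at least $2/3$. It *succeeds without consensus* if, for every choice of losses, each client outputs some $\varepsilon$-solution with probability at least $2/3$.

## 3 SignWalk

In each round, the parties agree on a random direction. The clients report how their losses change along it, and the federator announces which way to move.

The parameters are a step size $0<\gamma\le1/4$, an accuracy $0<\delta\le1/2$ and a horizon $T$. Set
$$q=\lceil44\gamma^2d+3\log(1/\gamma)\rceil,\qquad N=\min\{n,\lceil9/\delta^2\rceil\}.$$
At a model $m$, let $\ell_j=1-|m_j|$ and define the step lengths
$$a_j(m)=\begin{cases}\gamma\sigma_j,&\text{if }\gamma\sigma_j\le\ell_j/2,\\ \ell_j,&\text{otherwise.}\end{cases}$$

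> **Algorithm 1: SignWalk**
>
> All parties set $m_0=0$. The federator announces a uniformly random $\tau\in\{0,\dots,T-1\}$. For $t=0,\dots,\tau-1$, with $a=a(m_t)$:
>
> 1. The parties obtain a fresh vector $u\in\{-1,1\}^d$ of $2q$-wise independent uniform signs.
> 2. The federator selects $N$ clients uniformly at random, using one flag bit per client.
> 3. Each selected client computes $Y_i=\big(F_i(m_t+a\odot u)-F_i(m_t-a\odot u)\big)/(2\gamma)$ and sends the nearest point of $\delta\mathbb Z\cap[-9/\delta,9/\delta]$.
> 4. The federator averages the reports to obtain $\hat Y$, and sends $\operatorname{sign}(\hat Y)\in\{-1,1\}$ to every client.
> 5. All parties set $m_{t+1}=m_t-\operatorname{sign}(\hat Y)\,a\odot u$.
>
> Every client outputs $m_\tau$.

**Global Randomness.** Step 1 needs no communication. Hence
$$D\le3T,\qquad U=O(TN\log(1/\delta)). \tag{3}$$

**Private Randomness.** The federator implements Step 1 by sending a uniformly random polynomial of degree less than $2q$ over the field with $2^{\lceil\log d\rceil}$ elements. The signs are the first bits of its values at $d$ fixed points. The uplink is unchanged, and
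$$D=O(Tq\log d). \tag{4}$$
Smaller steps need shorter seeds but more rounds. This is how the algorithm trades downlink for uplink.

## 4 Theoretical Results

**Convergence.** Since $F$ is multilinear, a step with independent centered coordinates leaves the expected loss unchanged. Choosing the better of two opposite steps therefore gains a first-order term with no curvature penalty. Limited independence suffices because the terms of degree above $q$ are negligible.

**Theorem 1.** *For all losses with values in $[-1,1]$, the output of Algorithm 1 satisfies*
$$\mathbb E\|G_{m_\tau}f\|\le\frac4{\gamma T}+20\gamma^2+12\delta,\qquad \mathbb E\|m_\tau\|^2\le16\gamma^2T^2+8\gamma^2Td .$$

**Communication Cost.** We start with global randomness.

**Theorem 2.** *Assume (2) and global randomness.*

*(a) There is a successful protocol with $D\le C\varepsilon^{-2}$ and $U\le Cn_\varepsilon\varepsilon^{-2}\log(1/\varepsilon)$.*

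*(b) Every $(U,D)$-protocol that succeeds, even without consensus, has*
$$D\ge \frac c{\varepsilon^{2}},\qquad U\ge\frac{c\,n_\varepsilon}{\varepsilon^2\log^2(2n_\varepsilon)} .$$

If the federator relays each uplink message to all other clients, as in the global variant of BiCompFL, then $D\ge U/2$. Any such protocol that succeeds therefore exceeds the optimal downlink by a factor $\Omega(n_\varepsilon/\log^2(2n_\varepsilon))$.

Our main result concerns private randomness.

**Theorem 3.** *Assume (2) and private randomness.*

*(a) For every $L\in[\sqrt d/\varepsilon,\,d]$, there is a successful protocol with*
$$D\le CL\log^2d,\qquad U\le \frac{Cn_\varepsilon\log(1/\varepsilon)}{\varepsilon^2}\cdot\frac dL .$$

*(b) Every successful $(U,D)$-protocol has*
$$D\ge\frac{c\sqrt d}{\varepsilon},\qquad U\ge\frac{c\,n_\varepsilon}{\varepsilon^2\log^2(2n_\varepsilon)}\max\Big\{1,\frac dD\Big\}.$$

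No amount of uplink brings the downlink below order $\sqrt d/\varepsilon$. Matching the uplink of Theorem 2 requires a downlink of nearly $d$ bits.

In the private variant of BiCompFL, clients hold different estimates of the model. This freedom does not remove the dimension.

**Theorem 4.** *Assume (2) and private randomness. Every $(U,D)$-protocol that succeeds without consensus has*
$$U\cdot nD\ge\frac{c\,n_\varepsilon d}{\varepsilon^2\log^2(2n_\varepsilon)},\qquad\text{and hence}\qquad U+nD\ge\frac{c\sqrt{n_\varepsilon d}}{\varepsilon\log(2n_\varepsilon)} .$$

**Proof Idea.** All these lower bounds follow from Proposition 1 in the appendix. The hard losses have the form $\sin(\alpha\langle w_i,x-\hat m(x)\rangle)$ with Gaussian vectors $w_i$. To make the gradient small, a protocol must shift the phases of a constant fraction of these sines.

Under private randomness, a client with a short downlink has a limited range of outputs. We take $\hat m(x)$ to be the Bayes estimate of that client's model from one sampled mask. Subtracting it cancels the movement of the model, except for a component of squared length $O(D)$ in the setting of Theorem 3. The protocol must align this component with many $w_i$ at once. A matrix moment inequality limits the alignment that $U$ uplink bits can produce.

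**Scope.** The dimension-free rate in Theorem 2 uses the stochastic structure. Suppose that general smooth objectives were allowed. Give client 1 the zero objective and the others $\Phi(m)=\frac1d\sum_j\sin(\sqrt d\,m_j+\phi_j)$, with independent uniform phases. This function is bounded, 1-Lipschitz and 1-smooth. For a fixed admissible $m$, Hoeffding's inequality shows that $\sum_j\sigma_j^2(\partial_j\Phi)^2\le1/8$ has probability at most $e^{-d/8}$. A union bound over the $2^D$ possible outputs of client 1 gives $D=\Omega(d)$, even with global randomness.

Theorems 3(b) and 4 concern protocols that must work for *every* bounded loss. The hard loss depends on the protocol and need not be efficiently computable. If the tuple of losses lies in a known family of size $2^M$, the argument of Newman (1991) replaces the global randomness in SignWalk by a seed of $\log M+O(1)$ bits. Our bounds therefore do not rule out short seeds for a particular architecture. They show that no short seed works for all losses.

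## 5 Related Work

Federated mask training is due to Isik et al. (2023), and its uplink compression with side information to Isik et al. (2024). The closest work is Egger et al. (2025), from which we take the setting and the distinction between private and global randomness.

For smooth objectives, recent bi-directional algorithms include those of Gruntkowska et al. (2024), Condat et al. (2026), and Begunov & Tyurin (2026). Gruntkowska et al. (2024) and Tyurin (2025) prove downlink lower bounds for zero-respecting methods with random sparsifiers. Our bounds concern a different class of objectives and count bits in arbitrary protocols.

Exchanging scalars along shared random directions appears in Salimans et al. (2017). DeComFL (Li et al., 2025) and FeedSign (Cai et al., 2025) use this format in FL, the latter with one sign per step. Their dimension-free guarantees assume a Hessian of low effective rank. SignWalk borrows the message format. Fourier analysis of selection and sampling noise in product distributions was used by Livnat et al. (2014). Walks in the solid cube with small pseudorandom steps were used for derandomization by Chattopadhyay et al. (2019).

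Square-root gaps between private and public coins are classical for simultaneous messages (Newman & Szegedy, 1996; Babai & Kimmel, 1997). There the parties cannot interact, whereas our federator may forward seeds. The cost of agreeing on a random string is studied by Canonne et al. (2015). The geometry of large Gaussian rectangles underlies the two-party lower bound of Chakrabarti & Regev (2012). Our multiparty argument uses inequalities of Pisier (2000) and Talagrand (1996), and a Gaussian linearization of quadratic forms as in Hsu et al. (2012).

## 6 Conclusion

We characterized, up to logarithmic factors, the communication needed to agree on a non-degenerate stationary mask distribution for arbitrary bounded losses. Global randomness removes the dimension from both links. Private randomness forces a downlink of order at least $\sqrt d/\varepsilon$ and a product trade-off with the uplink. The logarithmic gaps remain open, as does the exact trade-off without consensus. Our guarantees concern stationarity and make no claim about global optimality or test accuracy.

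## A Convergence Analysis

**Proof of Theorem 1.** We analyze the walk continued for all $T$ rounds. It is independent of $\tau$.

*Step lengths.* We claim that every iterate satisfies $\ell_j\in\{0\}\cup[2\gamma^2,1]$ and
$$\gamma\sigma_j\le a_j\le2\gamma\sigma_j. \tag{5}$$
Initially $\ell_j=1$, and a coordinate with $\ell_j=0$ never moves. Suppose that $\ell_j\ge2\gamma^2$, and note that $\ell_j\le\sigma_j^2\le2\ell_j$.

If $\gamma\sigma_j\le\ell_j/2$, then (5) is immediate. Also $\ell_j\ge4\gamma^2$, so the next value of $\ell_j$ is at least $\ell_j/2\ge2\gamma^2$.

Otherwise $a_j=\ell_j<2\gamma\sigma_j$ and $a_j^2\ge2\gamma^2\ell_j\ge\gamma^2\sigma_j^2$, which gives (5). In this case $\ell_j<8\gamma^2\le1/2$, so the next value is $0$ or $2\ell_j$. This proves the claim.

*Expansion.* Condition on $m_t=m$. On the support of $Q_m$, write $f_i=\sum_S\hat f_i(S)\prod_{j\in S}\chi_j$, where $S$ ranges over sets of coordinates with $\sigma_j>0$. Parseval's identity gives $\sum_S\hat f_i(S)^2\le1$. With $\rho_j=a_j/\sigma_j\in[\gamma,2\gamma]$,
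$$F_i(m+a\odot u)=\sum_S\hat f_i(S)\prod_{j\in S}\rho_ju_j. \tag{6}$$
The same formula holds for $F$, whose coefficients of degree one are the entries of $G_mf$.

By Cauchy–Schwarz, the absolute values of the terms with $|S|>q$ sum to at most
$$\Big(\sum_{l>q}\binom dl(4\gamma^2)^l\Big)^{1/2}\le\Big(\sum_{l>q}(4e\gamma^2d/l)^l\Big)^{1/2}\le2^{-q}\le\gamma^3 .$$
The monomials in $u$ of degree at most $q$ are orthonormal, because $u$ is $2q$-wise independent.

*One round.* The odd part of (6) is $\gamma Y_i$. Hence $(\mathbb EY_i^2)^{1/2}\le2+\gamma^2\le3$.

Let $\bar Y=\frac1n\sum_iY_i$, and let $X$ be its part of degree one. Then $\mathbb EX^2\ge\|G_mf\|^2$. Four-wise independence gives $\mathbb EX^4\le3(\mathbb EX^2)^2$, so Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. The remaining terms of $\bar Y$ have $L^2$ norm at most $8\gamma^2+\gamma^2$. Therefore
$$\mathbb E|\bar Y|\ge\tfrac12\|G_mf\|-9\gamma^2 .$$

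A report differs from $Y_i$ by at most $\delta+\delta Y_i^2/9$, which has mean at most $2\delta$. Sampling the clients adds no error if $N=n$, and an expected error of at most $3/\sqrt N\le\delta$ otherwise. Thus $\mathbb E|\hat Y-\bar Y|\le3\delta$.

The even part of $F(m+a\odot u)$ has mean at most $F(m)+\gamma^3$ and does not depend on the announced sign. Since $\operatorname{sign}(\hat Y)\bar Y\ge|\bar Y|-2|\hat Y-\bar Y|$, we obtain
$$\mathbb E[F(m_{t+1})\mid m_t]\le F(m_t)-\gamma\big(\tfrac12\|G_{m_t}f\|-10\gamma^2-6\delta\big).$$
Summing over $t$ and using $|F|\le1$ proves the first inequality.

*Size of the model.* Pairwise independence and (5) give $\mathbb E|\langle m,a\odot u\rangle|\le2\gamma\|m\|$. Hence $v_t=\mathbb E\|m_t\|^2$ satisfies $v_{t+1}\le v_t+4\gamma\sqrt{v_t}+4\gamma^2d$. For $v=\max_{t\le T}v_t$, this yields
$$v\le4\gamma T\sqrt v+4\gamma^2Td\le v/2+8\gamma^2T^2+4\gamma^2Td,$$
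which proves the second inequality. ∎

**Proof of Theorems 2(a) and 3(a).** Let $\gamma\le c_1\varepsilon$ for a small absolute constant $c_1$. Choose $\delta=\varepsilon/200$ and $T=\lceil200/(\gamma\varepsilon)\rceil$, so that $N=O(n_\varepsilon)$. By Theorem 1 and (2),
$$\mathbb E\|G_{m_\tau}f\|\le\varepsilon/10,\qquad\mathbb E\|m_\tau\|^2\le d/40 .$$
By Markov's inequality, $m_\tau$ is an $\varepsilon$-solution with probability at least $4/5$.

For global randomness, take $\gamma=c_1\varepsilon$ and apply (3).

For private randomness, take $\gamma=c_1\varepsilon L/d$. Then $T=O(d/(L\varepsilon^2))$. Since $\varepsilon^2L^2/d\ge1$, we also have $q=O((\varepsilon^2L^2/d)\log d)$. The uplink bound in (3) and the downlink bound (4) give the result. ∎

## B Lower Bounds: Proofs and Intermediate Results

We use two published inequalities.

**Pisier (2000, inequality (0.1)).** Let $p\ge4$ be even, and let $A_1,\dots,A_k$ be bounded random symmetric matrices. Suppose that $\mathbb E\operatorname{tr}(A_{i_1}\cdots A_{i_p})=0$ whenever $i_1,\dots,i_p$ are distinct. Then
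$$\Big(\mathbb E\operatorname{tr}\big(\textstyle\sum_iA_i\big)^p\Big)^{1/p}\le\frac{3\pi p}2\Big(\mathbb E\operatorname{tr}\big(\textstyle\sum_iA_i^2\big)^{p/2}\Big)^{1/p}. \tag{7}$$

**Talagrand (1996).** Let $\mathcal N$ be the standard Gaussian measure on a Euclidean space. Every law $\mu$ on that space has a coupling $w\sim\mu$, $z\sim\mathcal N$ with
$$\mathbb E\|w-z\|^2\le2\,\mathrm{D_{KL}}(\mu\Vert\mathcal N). \tag{8}$$

### B.1 What a Transcript Reveals

Consider $k$ parties with independent inputs $w_1,\dots,w_k\sim\mathcal N$ in $\mathbb R^d$, and independent public randomness $R$. For each value of $R$, a *$B$-bit blackboard protocol* is a binary tree of depth at most $B$. Each internal node belongs to one party, which writes a bit depending on its own input.

Let $\mathcal G$ be the $\sigma$-field generated by $R$ and the transcript. The inputs leading to a node form a product set. Hence, given $\mathcal G$, the inputs are independent, and the law $\mu_i$ of $w_i$ is $\mathcal N$ conditioned on a set. The sum of the divergences $\mathrm{D_{KL}}(\mu_i\Vert\mathcal N)$ is minus the natural logarithm of the probability of the leaf, given $R$. Therefore
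$$\mathbb E\sum_i\mathrm{D_{KL}}(\mu_i\Vert\mathcal N)\le B. \tag{9}$$

A party that writes $b$ bits can raise its posterior second moment in one direction to order $b$. The next lemma shows that the parties cannot align these directions, however they interact.

**Lemma 1.** *Let $b\ge0$, let $\mathcal I$ be the random set of parties that write at most $b$ bits, and let $C_i=\mathbb E[w_iw_i^\top\mid\mathcal G]$. Then*
$$\mathbb E\Big\|\sum_{i\in\mathcal I}C_i\Big\|\le C\big(k+b\log^2(2k)\big).$$

**Proof.** Fix $R$. We may assume that $b$ is an integer. Let $\mathcal G_t$ be generated by the first $t$ bits. Let $t_i$ be the first time at which party $i$ has written $b$ bits, or $B$ if this never happens. Define
$$A_i(t)=\mathbb E[w_iw_i^\top\mid\mathcal G_{t\wedge t_i}]-I,\qquad A_i=A_i(B),\qquad A=\sum_iA_i .$$
We have $A_i\succeq-I$ for all $i$, and $C_i=I+A_i$ for $i\in\mathcal I$. Thus $\sum_{i\in\mathcal I}C_i\preceq kI+A$, and it suffices to bound $\mathbb E\|A\|$.

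*Orthogonality.* Each $A_i(t)$ is a martingale that starts at zero and changes only when party $i$ writes. The past determines the next writer. In a product of these martingales with distinct indices, at most one factor changes at each step, and that factor is known in advance. The product is therefore a martingale with mean zero. So (7) applies for every even $p\ge4$.

*Size of one term.* At time $t_i$, the posterior of $w_i$ is $\mathcal N$ conditioned on a set of some measure $e^{-\beta_i}$. If the other inputs are fixed, the possible sets partition $\mathbb R^d$ into at most $2^b$ cells. Hence
$$\Pr(\beta_i>b+y)\le e^{-y}\qquad(y\ge0). \tag{10}$$
Let $H$ be symmetric with $\|H\|_{\mathrm F}=1$ and eigenvalues $\eta_j$. For $w\sim\mathcal N$,
$$\mathbb E\exp\big(\tfrac14(w^\top Hw-\operatorname{tr}H)\big)=\prod_je^{-\eta_j/4}(1-\eta_j/2)^{-1/2}\le e^{1/8}.$$
Conditioning multiplies this bound by at most $e^{\beta_i}$. Jensen's inequality then gives $\operatorname{tr}(HA_i)\le4\beta_i+1/2$. Consequently,
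$$\|A_i\|_{\mathrm F}\le\Lambda:=1+4\max_l\beta_l .$$
Choose an even $p$ with $\max\{4,\log k\}\le p\le4\log(2k)$. By (10) and a union bound, $\lambda:=(\mathbb E\Lambda^p)^{1/p}\le C(b+p)$.

*Size of the sum.* Every eigenvalue $\eta$ of $A_i$ lies in $[-1,\Lambda]$, so $\eta^2\le\Lambda(\eta+2)$. Put $W=\sum_iA_i^2$ and $V=\Lambda(\|A\|+2k+\Lambda)$. Then $\|W\|\le V$ and $\operatorname{tr}W\le k\Lambda^2\le kV$. It follows that $\operatorname{tr}W^{p/2}\le kV^{p/2}$.

Let $X=(\mathbb E\|A\|^p)^{1/p}$, which is finite because the tree is finite. By (7), the bound $k^{1/p}\le2$, and Cauchy–Schwarz,
$$X\le3\pi p\sqrt{\lambda(X+2k+\lambda)} .$$
Either $X\le2k+\lambda$, or this inequality gives $X\le18\pi^2p^2\lambda$. Since $p^3\le Ck$, the lemma follows. ∎

### B.2 Subtracting the Model

A *residual map* is a function $r(x)=x-\hat m(x)$ on masks with $\|\hat m(x)\|\le\sqrt d/2$. In particular, $\|r(x)\|^2\le9d/4$.

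For an orthogonal projection $P$, write $P^\perp=I-P$. A positive semidefinite matrix $\Sigma$ is *$K$-split by $P$* if
$$\operatorname{rank}P\le d/900,\qquad\operatorname{tr}(P\Sigma)\le K,\qquad P^\perp\Sigma P^\perp\preceq4I .$$

**Lemma 2.** *For every distribution $\nu_0$ on admissible models, there is a residual map $r$ with the following property. If $\mathrm{D_{KL}}(\nu\Vert\nu_0)\le J\le d/1800$, then*
$$\Sigma_\nu:=\mathbb E_{m\sim\nu}\,\mathbb E_{x\sim Q_m}\big[r(x)r(x)^\top\big]$$
*is $8J$-split by its spectral projection onto the eigenvalues greater than 4.*

**Proof.** Draw $m\sim\nu_0$ and $x\sim Q_m$. Set $\hat m(x)=\mathbb E[m\mid x]$, and set $\hat m(x)=0$ for masks of probability zero. By convexity, $r(x)=x-\hat m(x)$ is a residual map.

For $v\in\mathbb R^d$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb Ee^{\langle v,r(x)\rangle}\le\mathbb Ee^{\langle v,x-m\rangle}\le e^{\|v\|^2/2}.$$
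Let $P$ be a projection of rank $l$, and let $z\sim\mathcal N$ be independent. Then
$$\mathbb Ee^{\|Pr(x)\|^2/4}=\mathbb Ee^{\langle Pz,r(x)\rangle/\sqrt2}\le\mathbb Ee^{\|Pz\|^2/4}=2^{l/2}.$$
The variational formula for the KL-divergence now gives $\operatorname{tr}(P\Sigma_\nu)\le4J+2l$. For the stated spectral projection, we also have $\operatorname{tr}(P\Sigma_\nu)\ge4l$. Hence $l\le2J\le d/900$ and $\operatorname{tr}(P\Sigma_\nu)\le8J$. ∎

### B.3 The Main Inequality

For a residual map $r$, define the hard losses
$$h_i(x)=\sin\big(\alpha\langle w_i,r(x)\rangle\big),\qquad\alpha=\frac s{\sqrt d},\qquad s=1000\,\varepsilon\sqrt k. \tag{11}$$

Consider a $B$-bit blackboard protocol with an admissible, $\mathcal G$-measurable output $m$. Let $\mathcal H\subseteq\mathcal G$ be a $\sigma$-field that determines the posteriors $\mu_i$ and the number of bits written by each party. The choice $\mathcal H=\mathcal G$ is always allowed. Given $\mathcal H$, the variables $w_1,\dots,w_k,m$ are independent. Draw $x\sim Q_m$ with fresh randomness, and put
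$$\Sigma=\mathbb E[r(x)r(x)^\top\mid\mathcal H].$$

**Proposition 1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that*
$$k\le c_0\varepsilon^{-2},\qquad K\ge\varepsilon^{-2},\qquad BK\le\frac{c_0\,kd}{\varepsilon^2\log^2(2k)} .$$
*Let $\mathcal E\in\mathcal H$ be an event on which $\Sigma$ is $K$-split by an $\mathcal H$-measurable projection $P$. Then*
$$\Pr\Big(\mathcal E\text{ and }\Big\|\sum_{i=1}^kG_mh_i\Big\|\le4k\varepsilon\Big)\le\frac12 .$$

**Proof.** The assumptions imply
$$s^2\le10^6c_0,\qquad B\le c_0kd. \tag{12}$$
Set $P=0$ outside $\mathcal E$. We write $\mathbb E_x$ for the expectation over $x\sim Q_m$ with everything else fixed.

*Step 1: Most phases are small.* Define
$$y_i(x)=\alpha\langle w_i,Pr(x)\rangle,\qquad\omega=\frac1k\sum_i\mathbb E_x[1-\cos y_i(x)].$$
Take $b=1000B/k$ in Lemma 1. At most $k/1000$ parties lie outside $\mathcal I$. On $\mathcal E$, conditional independence gives
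$$\sum_{i\in\mathcal I}\mathbb E[y_i(x)^2\mid\mathcal H]=\alpha^2\operatorname{tr}\Big(P\Sigma P\sum_{i\in\mathcal I}C_i\Big)\le\alpha^2\min\Big\{K,\frac{9d}4\Big\}\Big\|\sum_{i\in\mathcal I}C_i\Big\| .$$
Using $1-\cos y\le\min\{2,y^2/2\}$ and Lemma 1, we get
$$\mathbb E[\omega\mathbf 1_{\mathcal E}]\le\frac2{1000}+Cs^2+C\,\frac{\varepsilon^2BK\log^2(2k)}{kd}\le\frac3{1000}$$
if $c_0$ is small enough. Therefore
$$\Pr(\mathcal E,\ \omega>1/25)\le1/10. \tag{13}$$

*Step 2: The gradient is close to a shifted Gaussian vector.* Let $\mathcal G'$ be generated by $\mathcal G$ and $Pw_1,\dots,Pw_k$. Given $\mathcal G'$, the vectors $P^\perp w_i$ are independent. Apply (8) to each of them separately, in the range of $P^\perp$, to write
$$P^\perp w_i=z_i+\xi_i .$$
Given $\mathcal G'$, the pairs $(z_i,\xi_i)$ are independent, and each $z_i$ is standard Gaussian on the range of $P^\perp$.

The conditional law of $P^\perp w_i$ depends only on $\mathcal H$ and $Pw_i$, and we choose its coupling as a measurable function of these. Then $(z_i,\xi_i)$ is independent of $(m,x)$ given $\mathcal H$. The chain rule for divergence and (9) give $\mathbb E\sum_i\|\xi_i\|^2\le2B$.

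Since $|\sin'|\le1$ and $|\sin''|\le1$, we can write
$$h_i(x)=\sin y_i(x)+\alpha\cos(y_i(x))\langle z_i,r(x)\rangle+e_i(x),$$
where
$$|e_i(x)|\le\alpha|\langle\xi_i,r(x)\rangle|+\tfrac12\alpha^2\langle z_i,r(x)\rangle^2 .$$
On $\mathcal E$, we have $\xi_i^\top\Sigma\xi_i\le4\|\xi_i\|^2$. Also, $\mathbb E\langle z_i,r(x)\rangle^4\le3(9d/4)^2$. Together with (1), these bounds give
$$\sum_i\mathbb E\big[\mathbf 1_{\mathcal E}\|G_me_i\|^2\big]\le16s^2B/d+8ks^4 .$$

Let $\Xi=\sum_i\big(G_me_i-\mathbb E[G_me_i\mid\mathcal G']\big)$. Its summands are independent and centered given $\mathcal G'$. By Markov's inequality and (12),
$$\Pr(\mathcal E,\ \|\Xi\|>k\varepsilon)\le10^6\Big(\frac{16B}{kd}+8s^2\Big)\le\frac1{10} \tag{14}$$
if $c_0$ is small enough. We have obtained the decomposition
$$\sum_iG_mh_i=v+Z+\Xi,\qquad Z=\alpha\sum_iL_iz_i,$$
where the vector $v$ and the matrices
$$L_i=\mathbb E_x\big[\cos(y_i(x))\,\chi(x)\,(P^\perp r(x))^\top\big]$$
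are $\mathcal G'$-measurable. Given $\mathcal G'$, the vector $Z$ is centered Gaussian.

*Step 3: The Gaussian part is large.* Admissibility gives
$$\mathbb E_x\langle x-m,x\rangle=d-\|m\|^2\ge\frac{3d}4,\qquad|\mathbb E_x\langle x-m,\hat m(x)\rangle|\le\frac d2 .$$
The covariance of $x$ under $Q_m$ is at most $I$, so
$$|\mathbb E_x\langle x-m,Pr(x)\rangle|\le\sqrt{\operatorname{rank}P}\cdot\tfrac32\sqrt d\le d/20 .$$
Thus $\mathbb E_x\langle x-m,P^\perp r(x)\rangle\ge d/5$. This inner product is at most $9d/4$ in absolute value for every $x$. If $\omega\le1/25$, it follows that
$$\frac1k\sum_i\operatorname{tr}(\operatorname{diag}(\sigma)L_i)=\frac1k\sum_i\mathbb E_x\big[\cos(y_i(x))\langle x-m,P^\perp r(x)\rangle\big]\ge\frac d5-\frac{9d}4\omega\ge\frac d{10}.$$
By Cauchy–Schwarz, $\sum_i\|L_i\|_{\mathrm F}^2\ge kd/100$. Since $L_iP^\perp=L_i$, we conclude that
$$\mathbb E[\|Z\|^2\mid\mathcal G']=\alpha^2\sum_i\|L_i\|_{\mathrm F}^2\ge ks^2/100=(100k\varepsilon)^2. \tag{15}$$

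*Step 4: Anti-concentration.* Let a centered Gaussian vector $Z$ have covariance eigenvalues $\eta_j$. For every fixed $v$ and $t>0$,
$$\Pr(\|v+Z\|\le t)\le\sqrt e\;\mathbb Ee^{-\|v+Z\|^2/(2t^2)}\le\sqrt e\prod_j\Big(1+\frac{\eta_j}{t^2}\Big)^{-1/2}\le\frac{2t}{(\sum_j\eta_j)^{1/2}} .$$
Apply this given $\mathcal G'$ with $t=5k\varepsilon$. The variable $\omega$ is $\mathcal G'$-measurable, so (15) gives
$$\Pr(\mathcal E,\ \omega\le1/25,\ \|v+Z\|\le5k\varepsilon)\le1/10. \tag{16}$$
The event in the proposition is contained in the union of the events in (13), (14) and (16). ∎

### B.4 Proofs of the Lower Bounds

**The Reduction.** Let $1\le k\le\min\{n-1,c_0\varepsilon^{-2}\}$. Among clients $2,\dots,n$, form $k$ groups of size $\lfloor(n-1)/k\rfloor$. Every client in group $i$ gets the loss $h_i$ from (11). All other clients, including client 1, get the zero loss. The groups contain at least a quarter of the clients. Every $\varepsilon$-solution therefore satisfies $\|\sum_iG_mh_i\|\le4k\varepsilon$.

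Let $M_j\in\{0,1\}^D$ be the bits received by client $j$, padded with zeros. The output $m$ of client 1 is a function of $M_1$ and the randomness that this client knows. We replace inadmissible or undefined values of this function by $0$. This does not reduce the success probability.

Making $R=(R_0,\dots,R_n)$ public gives two blackboard protocols with output $m$.

- **Uplink simulation.** Take $k=\lfloor\min\{n-1,c_0\varepsilon^{-2}\}\rfloor$, so that $cn_\varepsilon\le k\le n_\varepsilon$. Party $i$ writes the uplink bits of group $i$. Everything else can be computed from the board and $R$. Here $B=U$.
- **Downlink simulation.** Take $k=1$. The only party simulates the whole protocol and writes $M_1$. Here $B=D$.

Suppose that, for some residual map and some $K\ge\varepsilon^{-2}$, the matrix $\Sigma$ is $K$-split on an event $\mathcal E\in\mathcal H$, and
$$\Pr(\mathcal E\text{ and }m\text{ is an }\varepsilon\text{-solution})>1/2 .$$
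Applied to the uplink and downlink simulations respectively, Proposition 1 then gives
$$UK\ge\frac{c\,n_\varepsilon d}{\varepsilon^2\log^2(2n_\varepsilon)}, \tag{17}$$
$$DK\ge\frac{c\,d}{\varepsilon^2}. \tag{18}$$

**Proof of Theorem 2(b).** Take $r(x)=x$ and $\mathcal H=\mathcal G$. Then $\Sigma=mm^\top+\operatorname{diag}(\sigma_j^2)$ is always $d$-split by the projection onto the span of $m$. Apply (17) and (18) with $K=d$. ∎

A protocol with private randomness is a special case of one with global randomness. We may therefore use Theorem 2(b), and in particular $D\ge c\varepsilon^{-2}$, in the remaining proofs.

**Proof of Theorem 3(b).** If $D>d/10800$, both claims follow from (2) and Theorem 2(b). Assume that $D\le d/10800$.

Write the output of client 1 as $\psi(R_1,M_1)$, and let $\mathcal L_1=\{\psi(R_1,M):M\in\{0,1\}^D\}$. Define the deterministic set of admissible models
$$\mathcal S=\{0\}\cup\{v:\Pr(v\in\mathcal L_1)\ge2^{-D}/20\}.$$
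Since $|\mathcal L_1|\le2^D$, we have $|\mathcal S|\le1+20\cdot4^D$. Hence $\ln|\mathcal S|\le6D$. The set $\mathcal S$ depends only on the behavior of client 1 with the zero loss, so it is fixed before the other losses are chosen.

For any fixed loss of client 2, its output lies in a list of at most $2^D$ models determined by $R_2$. This list is independent of $\mathcal L_1$. By a union bound, the two lists share a model outside $\mathcal S$ with probability at most $1/20$. Thus $m$ is an $\varepsilon$-solution in $\mathcal S$ with probability at least $2/3-1/20>1/2$.

Let $\nu_0$ be uniform on $\mathcal S$, and take the residual map from Lemma 2. Set $\mathcal H=\mathcal G$ and $\mathcal E=\{m\in\mathcal S\}$. On $\mathcal E$, the point mass at $m$ has divergence at most $6D\le d/1800$ from $\nu_0$. So $\Sigma$ is $K$-split with $K=\max\{48D,\varepsilon^{-2}\}\le CD$.

Now (18) gives $D^2\ge cd/\varepsilon^2$. Inequality (17) gives the uplink bound with the factor $d/D$, and Theorem 2(b) gives it with the factor $1$. ∎

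**Proof of Theorem 4.** If $nD>d/36000$, the product bound follows from Theorem 2(b). Assume that $nD\le d/36000$.

Let $\psi$ be as above. Let $\nu_0$ be the law of $\psi(R_1,M)$, where $M$ is uniform on $\{0,1\}^D$ and independent of $R_1$. Take the residual map from Lemma 2, and use the uplink simulation.

Let $\mathcal H$ be generated by $R_2,\dots,R_n$ and the transcripts of links $2,\dots,n$. The posterior $\mu_i$ is $\mathcal N$ conditioned on the set of inputs for which every client in group $i$ would send its recorded bits. This set and the number of bits written by each party are determined by $\mathcal H$. So $\mathcal H$ is allowed in Proposition 1.

Put $\zeta=(w_1,\dots,w_k,R_2,\dots,R_n)$, which is independent of $R_1$. The variables $\zeta,M_2,\dots,M_n$ determine $\mathcal H$. Hence the mutual information satisfies
$$\mathrm I(R_1;\mathcal H)\le\mathrm I(R_1;M_2,\dots,M_n\mid\zeta)\le(n-1)D\ln2 .$$
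Let $\nu$ be the law of $m$ given $\mathcal H$. Every law on $\{0,1\}^D$ has divergence at most $D\ln2$ from the uniform law. The chain rule for $(R_1,M_1)$ and data processing through $\psi$ therefore give
$$\mathbb E\,\mathrm{D_{KL}}(\nu\Vert\nu_0)\le\mathrm I(R_1;\mathcal H)+D\ln2\le nD .$$

The event $\mathcal E=\{\mathrm{D_{KL}}(\nu\Vert\nu_0)\le20nD\}$ thus has probability at least $19/20$. With probability greater than $1/2$, this event holds and $m$ is an $\varepsilon$-solution. By Lemma 2, the matrix $\Sigma=\Sigma_\nu$ is $K$-split on $\mathcal E$, with $K=\max\{160nD,\varepsilon^{-2}\}\le CnD$.

Inequality (17) gives the product bound. The bound on the sum follows from $U+nD\ge2\sqrt{U\cdot nD}$. ∎
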